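# Smooth Mazes that Defeat a Randomized Reactive Navigation Law for Nonholonomic Robots, and Sharp Limits of its Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matveev, Hoy and Savkin showed that a reflex law with random turn directions almost surely brings a Dubins-like vehicle to its target in any sufficiently spacious maze with one piecewise analytic wall. We construct a $C^\infty$ maze in which the vehicle almost surely moves forever and never arrives. For the same law, with exact switching and the same clearance assumptions, we then determine how far analyticity can be relaxed. Among Denjoy–Carleman classes with strongly log-convex weights, the guarantee holds exactly in the quasianalytic ones. For $C^k$ walls, $k\ge2$, the exceptional targets have zero area and Hausdorff dimension at most $k/(k-1)$, and this dimension is attained. Finally, there is a $C^\infty$ maze in which the time to reach a target drawn uniformly from a disc has no finite moment of positive order.

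## 1 Introduction

Matveev, Hoy and Savkin [1, 2] proposed to guide a constant-speed vehicle of bounded turning rate through an unknown maze by three rules:

**r.1)** Far from the wall, pursue the target.

**r.2)** Near the wall, pursue the target while the distance to the wall grows, and otherwise turn at the maximal rate.

**r.3)** Choose the direction of this turn by a coin toss each time the wall becomes near.

Their main theorem asserts arrival with probability 1. Most of its hypotheses have a physical meaning: the vehicle needs room to turn and time to react. The remaining one is that the wall is piecewise analytic. Since the law is blind to high derivatives of the wall, this may look like a convenience of the proof.

We show that it cannot be replaced by infinite differentiability. The counterexample has a stretch of wall that points at the target and carries infinitely many fading ripples. On each ripple the vehicle leaves the near zone and returns to it, which causes a toss. One outcome lets it go on, and the other turns it back. So the stretch reflects the vehicle with probability 1. We also find the exact regularity threshold for this effect and the largest possible dimension of the set of targets that it can affect.

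The law descends from the Pledge and Angulus algorithms [3, 4]. Piecewise analytic boundaries are also assumed in later work on navigation with limited sensing, such as [5, 6]. We know of no earlier counterexample for this law, and of no convergence theorem for it under weaker regularity.

It is well known that obstacles which are smooth but not analytic can cause infinitely many switches in finite time, for billiards [7] and for geodesics [8]. The failure found here is of a different kind: almost every motion is defined for all time and has only finitely many mode switches on each bounded interval. Slowing down a randomized rule by demanding a long run of lucky tosses is a familiar idea, used for compass routing in [9]. Our difficulty is that the vehicle does not trace the boundary of the near zone. It overshoots, and may then pass small ripples without noticing them.

The positive results keep the plan of [1], where the coin is compared with a deterministic rule that knows the maze. The rule and its analysis are different, and all proofs about the vehicle are given here. The dimension estimates adapt the classical arguments of Sard and Whitney on critical values; see [10, §3.4].

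## 2 Problem Setup and the Navigation Law

We use the model of [1]. The position $\boldsymbol r$ and heading $\theta$ of the vehicle obey
$$\dot{\boldsymbol r}=v(\cos\theta,\sin\theta),\qquad \dot\theta=u\in[-\bar u,\bar u],$$
and $R=v/\bar u$ is its turning radius. A *maze* is a compact domain $D$ bounded by a Jordan curve that is $C^1$ and piecewise $C^2$. (In [1], outer corners are allowed and are removed by thickening $D$.)

Let $d$ be the distance from the vehicle to $D$. Let $\beta$ be the angle from its heading to the direction of the target $\mathcal T$, counted continuously from $\beta(0)\in(-\pi,\pi]$. The control is
$$u=\bar u\times\begin{cases}\operatorname{sgn}\beta,& d>d_{\rm trig}\quad(\text{mode }\mathfrak A),\\ \operatorname{sgn}\beta,& d\le d_{\rm trig},\ \dot d>0\quad(\text{mode }\mathfrak B),\\ -\sigma,& d\le d_{\rm trig},\ \dot d\le0\quad(\text{mode }\mathfrak B).\end{cases}\tag{1}$$
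At each switch $\mathfrak A\mapsto\mathfrak B$, the sign $\sigma$ is drawn independently, and it equals $+$ with probability $p\in(0,1)$.

A *maneuver* is a stay in mode $\mathfrak B$. It is *right* if $\sigma=+$ and *left* if $\sigma=-$. As in [1], the last line of (1) is engaged first, even if $\dot d=0$, and solutions within a mode are understood in Filippov's sense. A maneuver lasts until $d$ is about to exceed $d_{\rm trig}$. A stay in mode $\mathfrak A$ that follows a maneuver is a *flight*.

Throughout, we fix $p$ and parameters with
$$3R<d_{\rm safe}+2R<d_{\rm trig}<d_{\rm range},$$
where $d_{\rm safe}$ is the safety margin and $d_{\rm range}$ is the sensor range. The maze is *spacious* if
$$d_{\rm trig}<\min\{d_\star(D),\,R_D-R\}.\tag{2}$$
Here $R_D$ is the infimum of the curvature radii on the concave parts of $\partial D$. The margin $d_\star(D)$ is the supremum of the distances within which exterior points are not focal and have a unique nearest point in $D$. These are the tuning conditions of [1]. We consider only targets at distance greater than $d_{\rm trig}$ from $D$.

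**Definition 1.** A target is *exceptional* unless the following holds for every initial state with $d(0)>d_{\rm trig}+2R$ and $\|\boldsymbol r(0)-\mathcal T\|>2R$: with probability 1, the vehicle arrives at $\mathcal T$ in finite time, after finitely many maneuvers, keeping $d\ge d_{\rm safe}$.

**Definition 2.** A target is *screened* if the following holds for every initial state outside some disc: with probability 1, the motion is defined for all $t\ge0$, has finitely many maneuvers on each bounded time interval, and never arrives at $\mathcal T$.

In these terms, [1, Theorem 1(i)] says that a spacious piecewise analytic maze has no exceptional targets.

To measure regularity, take a positive sequence with $m_0=1$ and $m_n^2\le m_{n-1}m_{n+1}$. The *Denjoy–Carleman class* $\mathcal C_m$ consists of the smooth functions that locally satisfy
$$|f^{(n)}|\le C^{n+1}n!\,m_n\qquad(n\ge0)$$
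for some $C$. It is an algebra that contains the analytic functions and is stable under analytic substitutions. A curve is of class $\mathcal C_m$ if it is locally the graph of such a function. It is piecewise of this class if it consists of finitely many compact arcs of such curves.

The class is *quasianalytic* if its members are determined on an interval by their Taylor series at one point. By the Denjoy–Carleman theorem [11, §1.3], this holds if and only if
$$\sum_{n\ge1}\frac1{n\,m_n^{1/n}}=\infty.\tag{3}$$
Otherwise, the class contains nonnegative bump functions with arbitrarily small support.

## 3 Main Results

**Theorem 1.** **(i)** *If (3) holds, a spacious maze whose boundary is piecewise of class $\mathcal C_m$ has no exceptional targets.*

**(ii)** *If (3) fails, there is a spacious maze with boundary of class $\mathcal C_m$, hence $C^\infty$, that has a whole segment of screened targets. They remain screened for every $p\in(0,1)$ and every smaller speed $v$.*

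For example, the guarantee of [1] fails in every Gevrey class $m_n=(n!)^\varepsilon$, $\varepsilon>0$. For $m_n=\prod_{i=1}^n\ln^\vartheta(i+e)$ with $\vartheta\ge0$, it holds exactly when $\vartheta\le1$.

**Theorem 2.** *Let $k\ge2$ be an integer.*

**(i)** *In a spacious maze with $C^k$ boundary, the set of exceptional targets has zero area and Hausdorff dimension at most $k/(k-1)$.*

**(ii)** *There is a spacious maze with $C^k$ boundary whose screened targets form a set of Hausdorff dimension $k/(k-1)$.*

Although the exceptional targets form a null set, they affect the performance for a random target.

**Theorem 3.** *For every $\alpha>1$, there are a spacious $C^\infty$ maze, a disc $B$ of targets, a line $\Lambda$ crossing $B$, and $c>0$ with the following property. For all small $\delta>0$ and almost every target in $B$ within distance $\delta$ of $\Lambda$, the arrival time $t_\ast$ from any sufficiently distant initial state is almost surely finite, but*
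$$\mathbf P\big\{t_\ast>\exp(c|\ln\delta|^\alpha)\big\}\ge\tfrac12 .$$
*Hence $\mathbf E\,t_\ast^{\varepsilon}=\infty$ for every $\varepsilon>0$ if the target is uniformly distributed in $B$.*

These results concern the law (1) with exact switching. We make no claim about versions with hysteresis or a dwell time.

## 4 Technical Facts Underlying the Proofs

### 4.1 Geometrical Preliminaries

Let $D$ be spacious. Let $\boldsymbol\rho(s)$, $s\in\mathbb R$, be the $L$-periodic arc-length parametrization of $\partial D$ with $D$ on the left. Denote the unit tangent, inward normal and signed curvature by $T$, $N$ and $\varkappa$. The modes switch on the $C^1$ Jordan curve
$$\Gamma(s)=\boldsymbol\rho(s)-d_{\rm trig}N(s).$$
We label its points by $s$ and denote its exterior by $E$. In the *collar* $d_{\rm trig}-2R\le d\le d_{\rm trig}$, and slightly beyond it, we use the coordinates $\boldsymbol r=\boldsymbol\rho(s)-dN(s)$. The *depth* of the vehicle is $d_{\rm trig}-d$.

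Write $\mathcal T-\Gamma(s)=\lambda(s)T(s)+\zeta(s)N(s)$. The Frenet formulas give
$$\zeta'=-\varkappa\lambda,\qquad\text{and }\lambda\ne0\text{ wherever }\zeta=0.\tag{4}$$
Let $\psi(s,d)$ be a continuous branch of the angle from $T(s)$ to $\mathcal T-\boldsymbol r$, and put $\psi(s)=\psi(s,d_{\rm trig})$. Then $\sin\psi(s)$ has the sign of $\zeta(s)$, and $\cos\psi(s,d)$ has the sign of $\lambda(s)$ for all $d$. Since $\Gamma$ does not encircle the target,
$$\psi(s+L,d)=\psi(s,d)-2\pi.\tag{5}$$

The target is *tame at $s$* if $\zeta$ has a constant sign (positive, negative or zero) on each of the intervals $(s-\eta,s)$ and $(s,s+\eta)$, for some $\eta>0$.

Let $\gamma$ be the angle from the heading to $T(s)$. Then
$$\dot d=v\sin\gamma,\quad \dot s=\frac{v\cos\gamma}{1+\varkappa d},\quad \dot\gamma=\varkappa\dot s-u,\quad \dot\beta=\frac{v\sin\beta}{\|\boldsymbol r-\mathcal T\|}-u.\tag{6}$$
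In the collar $d>d_{\rm safe}>R$, so (2) gives $\sup|\varkappa\dot s|<\bar u$.

### 4.2 Maneuvers and Flights

By (6), the relation $\beta=0$ persists in mode $\mathfrak A$. A vehicle started as in Definition 1 attains it while turning on a circle that lies in $E$ and does not enclose $\mathcal T$. It then moves straight until it meets $\mathcal T$ or $\Gamma$.

A point $b$ where a straight move towards the target meets $\Gamma$ from $E$ is a *hit*. There $\zeta(b)\ge0$, so $\psi(b)-2\pi\nu\in[0,\pi]$ for a unique integer $\nu$, the *level* of $b$. Replacing $b$ by $b+L$ lowers the level by one.

The next lemma extends the description of maneuvers in [1] to walls that need not be analytic.

**Lemma 1.** *A right maneuver from a hit $b$ of level $\nu$ is uniquely determined and stays in the collar. It ends in finite time, with $\beta=0$, at a point $a\ge b$. Moreover:*

**(i)** *It consists of an initial turn, during which $\gamma$ grows from $2\pi\nu-\psi(b)$ to $0$, and a sliding phase, during which $0\le\gamma<\pi/2$ and $\min\{\beta,\gamma\}=0$. Throughout, $\beta=\gamma+\psi-2\pi\nu\ge0$.*

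**(ii)** *We have $\psi(s)>2\pi\nu-\pi/2$ on $[b,a]$, and $\psi(a)\le2\pi\nu$.*

**(iii)** *If the target is tame at $a$, then $\zeta<0$ just after $a$, and a straight flight of positive length starts at $a$.*

*The mirror statements hold for a left maneuver. In particular, $a\le b$, $\psi<2\pi\nu+3\pi/2$ on $[a,b]$, and $\psi(a)\ge2\pi\nu+\pi$.*

**Proof.** Choose the branch of $\gamma$ so that $\beta=\gamma+\psi-2\pi\nu$. Initially $\gamma\in[-\pi,0]$. Until $\gamma=0$, we have $u=-\bar u$, and $\gamma$ grows at a rate bounded away from zero. Meanwhile $d$ does not increase, and the vehicle is on a circle of radius $R$, so it stays in the collar. Also $\beta\ge0$, since $\dot\beta=\bar u$ whenever $\beta=0$.

Let $O$ be the center of this circle, and put $\Phi(s)=(\boldsymbol\rho(s)-O)\cdot T(s)$. During the turn,
$$\Phi(s)=R\sin\gamma,\qquad \Phi'(s)=1+\varkappa\,(d+R\cos\gamma)>0,$$
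because $0<d+R\cos\gamma<R_D$. Thus $\Phi$ increases on the interval swept by $s$. Since $\Phi(b)\le0$ and $\Phi=0$ at the end of the turn, the turn ends at some $s\ge b$.

At that moment $\mu:=\min\{\beta,\gamma\}=0$. For $|\gamma|<\pi$ and $\mu\ne0$, the law reads $u=\bar u\operatorname{sgn}\mu$. By (6), $\mu\dot\mu<0$ at almost all times when $\mu$ is small and nonzero. So every Filippov solution keeps $\mu=0$, that is,
$$\gamma=\max\{0,\,2\pi\nu-\psi(s,d)\}.\tag{7}$$
The path is therefore the unique integral curve of a Lipschitz direction field.

The set $\psi=2\pi\nu-\pi/2$ consists of normal segments, which are themselves integral curves. Hence it is never reached, and $\gamma<\pi/2$. It follows that $\dot s>0$ and $\dot d\ge0$. By (5), $s$ stays bounded, so the maneuver ends in finite time. This proves (i).

The vehicle meets the normal at every $s\in[b,a]$ at a point where $\psi>2\pi\nu-\pi/2$. The sign of $\cos\psi$ is constant along a normal, so this inequality also holds on $\Gamma$.

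If $\psi\ge2\pi\nu$ held on some $[a,a+\eta]$, then by (7) the vehicle would follow $\Gamma$ and the maneuver would not end at $a$. Hence $\psi(a)\le2\pi\nu$, and $\beta=0$ at the end. In the tame case it also follows that $\zeta<0$ just after $a$. There $\Gamma$ veers to the left of the segment from $a$ to $\mathcal T$, so this segment begins in $E$. •

Let $z_0$ and $z_1\in(z_0,z_0+L)$ be points of $\Gamma$ farthest from and nearest to the target, respectively. Put $z_{i+2}=z_i+L$. We call the $z_i$ *marks*, and the two arcs of $\Gamma$ between them *banks*.

Consider a flight with both ends on $\Gamma$. Its ends are not marks, since $\zeta\le0$ at its origin, $\zeta\ge0$ at its end, and the distance to $\mathcal T$ decreases along it.

We use Hopf's theorem: the tangent of a simple closed piecewise smooth curve turns through $2\pi$ counterclockwise when the interior is on the left, with each corner or cusp contributing $\pi$ minus its interior angle.

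**Lemma 2.** **(i)** *The branch of $\psi$ can be chosen so that $\psi(z_i)=\pi/2-i\pi$ for all $i$.*

**(ii)** *Let a maneuver with direction $\sigma$ start at a hit of level $\nu$ and end at $a$. Let the next flight end at $b'$, where $0<\sigma(b'-a)<L$. If $j$ marks lie between $a$ and $b'$, then $b'$ has level $\nu-\sigma j$.*

**Proof.** (i) We may take $\psi(z_0)=\pi/2$. In the conformal coordinate $\ln(\boldsymbol r-\mathcal T)$, the direction to the target is constant. The arc from $z_0$ to $z_1$ becomes a simple arc that crosses a strip perpendicular to this direction. Prolong it outside the strip by two half-lines running in this direction. The resulting curve has total turning zero, as is seen by closing it far away and applying Hopf's theorem. Both junctions are right turns through $\pi/2$, so $\psi(z_1)-\psi(z_0)=-\pi$. Now use (5).

(ii) Let $\sigma=+$. Go along $\Gamma$ from $a$ to $b'$ and return along the flight. This loop has a part $\Omega$ of $E$ on its right. The segment from $z_1$ to $\mathcal T$ and the outward ray from $z_0$ lie in $E$ and miss the flight. So $\Omega$ contains exactly $j$ of the two points $\mathcal T,\infty$.

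The total change of the target bearing around the loop is $2\pi$ times the winding number about $\mathcal T$, minus the turning of the tangent. By Hopf's theorem it equals $2\pi(1-j)$, whether or not $\Omega$ is bounded.

On the other hand, both corners are right turns through angles in $[0,\pi]$. If $b'$ has level $\nu'$, the bearing is thus $2\pi\nu'+\pi$ along the reversed flight. After the corner at $a$, it is $\psi(a)+2\pi(\nu'+1-\nu)$. Hence $\nu'+1-\nu=1-j$. The case $\sigma=-$ is symmetric. •

One flight may end exactly where another begins. This happens only at a point where $\Gamma$ is tangent to their common line. We regard such a point as two consecutive points of $\Gamma$, with the end preceding the origin in the direction of flight.

**Lemma 3.** *With this convention, the pairs of ends of two different flights do not interlace on $\Gamma$.*

**Proof.** Different flights are disjoint open segments in $E$. So each lies in one of the two parts into which the other cuts $E$. This settles the case without a common endpoint.

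At a common endpoint, the incoming flight forms a cusp with the arc of $\Gamma$ behind that point. The outgoing flight is not in the cusp. So it lies in the part adjacent to the arc ahead, which is where the convention puts its origin. •

## 5 Proofs of (i) in Theorems 1 and 2

### 5.1 An Auxiliary Deterministic Rule and its Properties

Suppose that the target is tame at every point. By compactness, the set $\{\zeta<0\}\subset\Gamma$ has a finite number $Q$ of components.

Normalize $\psi$ as in Lemma 2. For a hit $b\in[z_i,z_{i+1})$ of level $\nu$, define its *index*
$$\iota(b)=2\nu+i .$$
The index does not change under $b\mapsto b+L$. Hence $|\iota|\le J$ for some constant integer $J$. Consider the rule
$$\sigma=+\ \text{ if }\iota\ge0,\qquad \sigma=-\ \text{ if }\iota\le-1.\tag{8}$$

**Proposition 1.** *From any hit, rule (8) leads to the target after at most $N_\ast$ maneuvers, where $N_\ast$ depends only on $Q$ and $J$.*

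**Proof.** *Step 1: the index.* If $\iota\ge0$, then $\psi(z_{i+1})\le2\pi\nu-\pi/2$. If $\iota\le-1$, then $\psi(z_i)\ge2\pi\nu+3\pi/2$. So by Lemma 1(ii), every maneuver ends on the bank where it starts, without passing a mark.

Call the number $j\in\{0,1,2\}$ from Lemma 2(ii) the *type* of the next flight. Such a flight changes $i$ by $\sigma j$ and $\nu$ by $-\sigma j$. Hence
$$\iota\mapsto\iota-\sigma j.\tag{9}$$
A flight has type 1 exactly when its ends lie on different banks.

*Step 2: series.* A *series* is a maximal string of maneuvers joined by flights of type 0. Within a series, $\sigma$ is constant and the hits and exits advance monotonically along one bank. By Lemma 1(iii), each flight in the series passes over or lands at the far end of a new component of $\{\zeta<0\}$. So a series has at most $Q+1$ maneuvers.

Let $F_l$ be the flight that closes the $l$th series, provided that it does not end at $\mathcal T$. Denote its origin, end and type by $a_l$, $b_l$ and $j_l\in\{1,2\}$. Let $\sigma_l$ be the direction used in this series. Let $I_l$ be the arc of $\Gamma$ that goes from $a_l$ to $b_l$ in the direction $-\sigma_l$. It contains $2-j_l$ marks. It remains to bound the number of the flights $F_l$.

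*Step 3: both ends of $F_{l-1}$ lie inside $I_l$.* By symmetry, let $\sigma_l=+$. By Lemma 3, it suffices to show that $b_l$ is not on the arc $[b_{l-1},a_l]$ covered by the $l$th series. If $j_l=1$, then $b_l$ is on the other bank.

Let $j_l=2$, and let $\nu$ be the level of the hits in the series. By Lemma 2, the representative of $b_l$ in $(a_l-L,a_l)$ has level $\nu-1$, so $\psi(b_l)\le2\pi\nu-\pi$. By Lemma 1(ii), it is not on an arc covered by a maneuver of the series. By Lemma 3, it is not on an arc skipped by a flight of the series. This proves the claim.

*Step 4: two blocks.* If $j_l=2$, then $I_l$ has no marks, and Step 3 gives $j_{l-1}=2$. Thus all flights of type 2 precede all flights of type 1.

By (8) and (9), the index enters the invariant set $\{-2,-1,0,1\}$ after at most $J$ of the $F_l$. From then on, every flight of type 2 reverses $\sigma$. After one further flight of type 1, the index alternates between $0$ and $-1$. For these two indices, the first mark ahead in the direction $\sigma$ is the nearest point $z_1$, so the corresponding arcs $I_l$ omit it.

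Therefore, apart from at most $J+1$ terms, the sequence $F_l$ consists of at most two blocks of consecutive terms. In each block, $\sigma_l$ alternates and no $I_l$ contains $z_1$.

*Step 5: the length of a block.* Cut $\Gamma$ at $z_1$. By Step 3, the intervals $I_l$ in a block are strictly increasing. Let $l$ and $l+1$ belong to the block, with $\sigma_l=+$. Then $a_l$ and $b_{l+1}$ are the right ends of $I_l$ and $I_{l+1}$, so $a_l$ precedes $b_{l+1}$. They are different points of $\Gamma$, since otherwise the convention would order them the other way.

By Lemma 1(iii), the interval $(a_l,b_{l+1}]$ contains the right end of a component of $\{\zeta<0\}$. These intervals are disjoint for different $l$. So a block has at most $2Q+2$ terms. •

**Corollary 1.** *A target that is tame at every point is not exceptional.*

**Proof.** Whatever the past, the random choices agree with (8) until arrival with probability at least $\min\{p,1-p\}^{N_\ast}$. So the probability of making more than $nN_\ast$ maneuvers tends to zero as $n\to\infty$. Every maneuver and flight takes finite time, and $d\ge d_{\rm trig}-2R>d_{\rm safe}$ throughout. •

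### 5.2 Completion of the Proofs

**Proof of (i) in Theorem 1.** Suppose that zeros of the curvature accumulate at a point of one piece of $\partial D$. Write this piece locally as a graph. By Rolle's theorem, all derivatives of order at least 2 vanish at that point. By quasianalyticity, the piece is locally straight.

Hence $\varkappa$ has a constant sign on small one-sided neighborhoods of every point. By (4), every target is tame everywhere, and Corollary 1 applies. •

**Proof of (i) in Theorem 2.** If all zeros of $\zeta$ are simple, the target is tame. So by (4), an exceptional target lies on the tangent line to $\Gamma$ at a zero of $\varkappa$.

The zero set of $\varkappa$ is the union of a countable set and a perfect set $P$. The former contributes countably many lines. On $P$, all derivatives of $\varkappa\in C^{k-2}$ up to order $k-2$ vanish.

Divide $\partial D$ into $n$ equal arcs. On the arcs that meet $P$, we have $\varkappa=o(n^{2-k})$ uniformly, so the tangent turns through $o(n^{1-k})$. Within a fixed disc, the tangent lines to $\Gamma$ over one such arc lie in a strip of width $o(n^{1-k})$.

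The total area of these strips is $o(n^{2-k})$, which tends to zero. They can be covered by $O(n^k)$ squares of side $n^{1-k}$, which gives the dimension bound. •

## 6 The Trap and its Properties

### 6.1 Construction of the Maze

**Definition 3.** Let $f\in C^2[x_-,x_+]$ be analytic near both endpoints, and let $K\subset(x_-,x_+)$ be compact and nonempty. The pair $(f,K)$ is a *profile* if there is $A\ge1$ such that, for every $\xi\in K$, the function
$$g(x)=f(x)-f(\xi)-f'(\xi)(x-\xi)$$
has the following properties:

**p.1)** $g>0$ on $[x_-,\xi)$.

**p.2)** $g(x)+g'(x)(\xi-x)\le0$ at $x=x_-$ and at every $x<\xi$ where $f$ is not analytic.

**p.3)** There are points $x_-=c_0<c_1<q_1<c_2<q_2<\dots\to\xi$ such that $c_1\ge x_-+1/A$ and, for all $j\ge1$,
$$g(q_j)\ge10\,g(c_j),\qquad g'(x)^2\le A\,g(q_j)\ \text{ on }[c_{j-1},\xi].$$

The points $c_j$ will be crests of the wall and the $q_j$ pits. The last inequality will make each pit deeper than the overshoot of the vehicle on the previous ripple.

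Properties p.1) and p.2) give $g'(x_-)<0$. By compactness of $K$, the numbers $|g'(x_-)|$, and hence $g(q_1)$, are bounded below uniformly in $\xi$.

The definition is invariant, up to a change of $A$, under increasing affine changes of $x$ and positive rescaling of $f$. We thus assume that
$$[x_-,x_+]=[-2,-1],\qquad |f|,|f'|\le0.01 .$$

Take the spiral polygon with the successive vertices
$$\begin{gathered}(1,3),\ (1,4),\ (-4,4),\ (-4,-2),\ (2,-2),\ (2,2),\ (-2,2),\\ (-2,0),\ (-1,0),\ (-1,1),\ (1,1),\ (1,-1),\ (-3,-1),\ (-3,3).\end{gathered}$$
It is a band of width 1 that winds counterclockwise towards the origin. Replace its inner end, the side from $(-2,0)$ to $(-1,0)$, by the graph of $f$, and adjust the lengths of the two adjacent sides. The obstacle lies above this graph.

Next, round the corners within small neighborhoods. Near a corner, the boundary is, in suitable axes, the graph of $\max\{f_1,f_2\}$ with analytic $f_1,f_2$. Replace it by the graph of $f_1+h(f_2-f_1)$. Here $h$ is the convolution of $\max\{t,0\}$ with an even nonnegative bump of unit mass and small support. The new slope is a convex combination of $f_1'$ and $f_2'$. If both sides are straight, the new curvature does not change sign.

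This defines the maze $D$. Its boundary is $C^k$ or $C^\infty$ if $f$ is. If $f$ belongs to a non-quasianalytic class $\mathcal C_m$, we take the bump from this class, and then $\partial D$ is of class $\mathcal C_m$.

In this section, $d_{\rm trig}$ is sufficiently small, $R<d_{\rm trig}/3$ is arbitrary, and in particular $D$ is spacious. A dilation of the plane then yields the value of $d_{\rm trig}$ prescribed in Section 2.

The part of $\Gamma$ that corresponds to the unrounded part of the graph is the *valve*. We label its points by the abscissa $x$ of their projections onto $\partial D$. For $\xi\in K$, let $\Lambda_\xi$ be the tangent line to $\Gamma$ at $\xi$. We consider targets such that
$$\mathcal T\text{ has abscissa in }[-0.1,\,0.1],\qquad \operatorname{dist}(\mathcal T,\Lambda_\xi)\le\delta,\tag{10}$$
where $\delta\ge0$ is small. All smallness conditions and constants $C$ below depend only on the profile and the rounding.

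If $\delta=0$, then on the valve
$$\zeta(x)=N(x)\cdot\big(\boldsymbol\rho(\xi)-\boldsymbol\rho(x)\big)+d_{\rm trig}\big(1-N(x)\cdot N(\xi)\big)+\lambda(\xi)\,N(x)\cdot T(\xi).\tag{11}$$
The first term is a positive multiple of $-g(x)-g'(x)(\xi-x)$. The second is nonnegative. The third is a positive multiple of $-g'(x)$. So $\zeta(x)>0$ at the points named in p.2).

At $x_-$, the right side of (11) is bounded below uniformly. Hence positivity of $\zeta$ persists through a sufficiently small rounding of that corner, and also for small $\delta>0$.

Mark points $s_0<s_1<s_2$ of $\Gamma$, lying before $\xi$ within one period. The points $s_0$ and $s_1$ correspond to $(-1,3)$ and $(1,3.5)$. The point $s_2$ is on the valve just after the rounded corner, at an abscissa less than $x_-+1/(2A)$. From (11) and the list of vertices, a suitable branch of $\psi$ satisfies
$$\begin{gathered}\psi(s_0)>3\pi/2,\qquad 0<\psi<2\pi\ \text{ on }[s_0,s_1],\qquad 0<\psi<\pi\ \text{ on }[s_1,s_2],\\ |\psi|<\pi/4\ \text{ in the collar over the valve.}\end{gathered}\tag{12}$$
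In particular, all hits between $s_0$ and $\xi$ have level 0.

If $\delta=0$, the target is tame at every point from $s_0$ up to, but excluding, $\xi$. On $[s_0,s_1]$ this follows from (4) and $\varkappa\ge0$. At each of the other points, $\zeta$ is either positive or analytic. If $\delta>0$, we consider only targets that are tame everywhere.

### 6.2 Motion in the Maze

**Lemma 4.** *For an initial position at distance greater than 7 from the origin, the first hit lies in $(s_0,s_2)$. A left maneuver from any hit between $s_0$ and $\xi$ is followed by a flight of length at least $1/2$ that ends in $(s_0,s_2)$.*

**Proof.** Every ray from $\mathcal T$ meets $\Gamma$. By the shape of the polygon, its farthest intersection with $\Gamma$ lies on $(s_0,s_2)$. This gives the first claim.

By Lemma 1 and (12), a left maneuver ends in $(s_0,s_1)$ at a point where $\psi\ge\pi$. Such a point is close to the segment $[-1,1]\times\{3\}$, on the convex outer end of the band. The flight from there crosses the gap $2<y<3$ and meets $\Gamma$ over the side from $(2,2)$ to $(-2,2)$. •

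An *attempt* is the motion that starts at the first hit, or at the hit following a left maneuver. It lasts until $\sigma=-$ is drawn or $\xi$ is passed. By (12), its first maneuver, if there is one, runs at least to the valve.

The valve is a graph with $E$ below it. So a flight that starts on the valve moves forward beneath it. We say that the flight *skips* the points of the valve that it passes before landing.

Define the *elevation* of a point by $H=Y/X$, where
$$X=(\mathcal T-\boldsymbol r)\cdot T(\xi),\qquad Y=(\boldsymbol r-\mathcal T)\cdot N(\xi).$$
In the collar over the valve, $0.8\le X\le2.2$ and $H$ is uniformly Lipschitz. The elevation is constant along a flight, and it is less than the elevation of every skipped point. On the valve,
$$Y(x)=\frac{g(x)}{\sqrt{1+f'(\xi)^2}}+d_{\rm trig}\big(1-N(x)\cdot N(\xi)\big)+\delta',\tag{13}$$
where $|\delta'|\le\delta$ and $0\le1-N(x)\cdot N(\xi)\le g'(x)^2$.

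**Lemma 5.** *Suppose that $\delta\le g(q_j)/100$ for $j=1,\dots,n$. Then no maneuver of an attempt reaches any of the points $q_1,\dots,q_n$. The attempt can get past them only by skipping them.*

**Proof.** We first collect three facts.

*Pits are higher in elevation than crests.* Let $Ad_{\rm trig}\le0.01$. By (13) and p.3),
$$H(q_j)\ge0.45\,g(q_j)-2\delta,\qquad H(c_j)\le1.25\,(0.1+Ad_{\rm trig})\,g(q_j)+2\delta .$$
Hence
$$H(q_j)-H(c_j)\ge g(q_j)/4 .\tag{14}$$

*The overshoot is quadratic in the angle of incidence.* Since $R$ is small, $|\varkappa\dot s|\le\bar u/2$. By (6), the initial turn from a hit $b$ lasts at most $2\psi(b)/\bar u$. During it, $|\dot d|\le v\psi(b)$. The depth does not grow afterwards, so it never exceeds $2R\psi(b)^2$.

On the valve, $|\psi(x)|\le|g'(x)|+|H(x)|$, and $g(x)\le\max_{[x,\xi]}|g'|$ for $x\le\xi$. So (13) and p.3) give $\psi^2\le Cg(q_j)$ at the valve points in $[c_{j-1},\xi]$. A right maneuver that starts there therefore satisfies
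$$\text{depth}\le CR\,g(q_j).\tag{15}$$
For $j=1$, (15) holds for every maneuver, since the depth is at most $2R$ and $g(q_1)$ is bounded below.

*The vehicle never gains elevation.* The first initial turn of the attempt starts before $s_2$ and has length at most $2\pi R$. So it ends before $c_1$. From $c_1$ on, Lemma 1(i) and (12) show that maneuvers advance along the valve with $0\le\beta<\pi/4$. The vehicle thus heads at the target or to its right, and its elevation does not increase.

Now use induction on $j$. Suppose that a maneuver reaches $q_j$. If $j>1$, then $q_{j-1}$ has been skipped, so every maneuver that reaches $c_j$ or $q_j$ starts after $q_{j-1}$. Thus (15) applies to these maneuvers, as it does for $j=1$.

When the vehicle passes $c_j$, in a maneuver or in a flight, its elevation is at most $H(c_j)+CRg(q_j)$. When it reaches $q_j$, its elevation is at least $H(q_j)-CRg(q_j)$. Since the elevation does not increase, $H(q_j)-H(c_j)\le2CRg(q_j)$. This contradicts (14) for $R<1/(8C)$. •

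**Proposition 2.** *For every $\xi\in K$, each point of $\Lambda_\xi$ with abscissa in $[-0.1,0.1]$ is a screened target.*

**Proof.** Here $\delta=0$, so Lemma 5 holds for all $n$. Since $q_j\to\xi$, a maneuver of an attempt that starts before $\xi$ ends at a valve point $a<\xi$. The target is tame there, so a flight follows. By (13) and p.1), $H(a)>0=H(\xi)$. Hence this flight lands before $\xi$.

Together with Lemma 4, this shows that, whatever signs are drawn, every maneuver is followed by a flight that ends at a new hit between $s_0$ and $\xi$. No flight reaches the target.

With probability 1, the sign $-$ is drawn infinitely often. By Lemma 4, each such draw costs a path length of at least $1/2$. So the hit times tend to infinity. •

**Remark 1.** The proof shows that no sequence of turn directions at all reaches these targets in finitely many maneuvers.

## 7 Proofs of (ii) in Theorems 1 and 2 and of Theorem 3

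### 7.1 Proof of (ii) in Theorem 1

By Proposition 2, it suffices to find a profile with $f\in\mathcal C_m$. The ripples must fade fast enough for $f$ to be in the class, but gradually enough for p.3). We obtain them from a damped oscillation by a change of variable adapted to the class.

Put $\epsilon_n=m_n^{-1/n}$. This sequence is nonincreasing by log-convexity, and $\sum\epsilon_n/n<\infty$ since (3) fails. In the strip $|\operatorname{Im}z|<1$, define
$$w(z)=\sum_{n\ge1}\frac{\epsilon_n}{n\cosh(z-\ln n)} .$$
The series converges uniformly, and each term has positive real part. On the real axis, $w$ is integrable and $|w'|\le w$.

The terms with indices in $[n/2,n]$ give $w(\ln n)\ge0.4\,\epsilon_n$. For $t\ge\ln n$, it follows that $w(t)\ge0.4\,\epsilon_nne^{-t}$. For $0\le t\le\ln n$, take $i=\lfloor e^t\rfloor$ to get $w(t)\ge w(\ln i)/2\ge0.2\,\epsilon_n$. Thus
$$w(t)\ge\tfrac15\,\epsilon_n\min\{1,\,ne^{-t}\}\qquad(t\ge0,\ n\ge1).\tag{16}$$

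Let $x(z)$ be the primitive of $w$ that tends to 0 as $z\to+\infty$ along the real axis. It is injective, because $\operatorname{Re}w>0$ and the strip is convex. On the interval $[x(\ln\pi),1]$, put
$$f(x(t))=e^{-\tau}(0.01+\sin^2\tau),\quad \tau=e^t;\qquad f(x)=0\ \text{ for }x\ge0 .$$

*The function $f$ belongs to $\mathcal C_m$.* By Koebe's one-quarter theorem, the image under $x(\cdot)$ of the disc $|z-t|<1/4$ contains the disc of radius $w(t)/16$ about $x(t)$. So $f$ extends holomorphically to the latter disc. There
$$|f|\le2\exp\big(-\operatorname{Re}e^z+2|\operatorname{Im}e^z|\big)\le2e^{-\tau/3},$$
since $e^{-1/4}(\cos\frac14-2\sin\frac14)>\frac13$. Cauchy's estimate and (16) give
$$|f^{(n)}(x(t))|\le2\cdot80^n\,n!\,m_n\max\{1,(\tau/n)^n\}\,e^{-\tau/3}.$$
For each $n$, the right side tends to zero as $\tau\to\infty$, so $f$ is $C^\infty$ at $0$. Since $(\tau/n)^ne^{-\tau/3}\le(3/e)^n$, we get $f\in\mathcal C_m$.

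*The pair $(f,\{0\})$ is a profile.* Here $g=f$, which is positive and analytic for $x<0$. So p.1) holds.

We have $d\tau/dx=\tau/w(t)$. Also $-x(t)=\int_t^\infty w\ge w(t)$, because $w'\ge-w$. At the left end $\tau=\pi$, this gives $-g'(x)(0-x)\ge\pi g(x)$. So p.2) holds.

Let $c_j$ and $q_j$ correspond to $\tau=(j+1)\pi$ and $\tau=(j+\frac32)\pi$. Then $g(q_j)/g(c_j)=101e^{-\pi/2}>10$. By (16) with $n=1$, we have $|g'|\le C\tau^2e^{-\tau}$. Hence $g'^2\le C'e^{-\tau}\le C''g(q_j)$ for $\tau\ge j\pi$. So p.3) holds.

Proposition 2 holds for all $p$ and all $R<d_{\rm trig}/3$, which gives the last claim of the theorem. •

### 7.2 Proof of (ii) in Theorem 2

We put a pit into each gap of a Cantor set on a convex graph. Let
$$\ell_j=\frac{2^{-j}}{(j+1)(j+2)} .$$
Define closed intervals $U_\omega$, indexed by binary words, starting from $U_\emptyset=[0,1]$. If $\omega$ has length $j$, then $U_\omega$ has length $(j+2)\ell_j$. It is divided, from left to right, into a *gap* of length $\ell_j$ and two equal intervals $U_{\omega0}$ and $U_{\omega1}$. Each infinite binary sequence determines one point, and these points form a compact set $K$.

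Let $\chi(t)=\exp\big(4-\frac1{t(1-t)}\big)$ on $(0,1)$, extended by zero. Its maximum is $\chi(1/2)=1$. Let $\chi_\omega$ be its copy on the gap of $U_\omega$, obtained by an affine change of the argument.

On $[-1,2]$, take a function $f_0$ with
$$f_0''=\frac1{10}\sum_\omega\frac{\ell_{|\omega|}^{\,k-2}}{(|\omega|+2)^3}\,\chi_\omega,\qquad\text{and put}\qquad f=f_0+\sum_\omega\frac{\ell_{|\omega|}^{\,k}}{|\omega|+2}\,\chi_\omega .$$
The open gaps are disjoint. The terms of the first series tend to zero in $C^{k-2}$, and those of the second in $C^k$. So $f\in C^k$.

*The pair $(f,K)$ is a profile.* The function $f$ is analytic in the open gaps and outside $[0,1]$. Outside the open gaps, $f=f_0$ and $f'=f_0'$. Since $f_0$ is convex, p.2) follows. Property p.1) holds because $f\ge f_0$ and gaps accumulate at each $\xi\in K$ from the left.

Given $\xi$ and $j\ge1$, let $\omega$ consist of the first $j$ digits of its sequence. Let $c_j$ be the left end of $U_\omega$, and let $q_j$ be the midpoint of its gap. On $U_\omega$, we have $f_0''\le\frac1{10}\ell_j^{k-2}(j+2)^{-3}$. Therefore
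$$g(c_j)\le\frac{\ell_j^k}{20(j+2)},\qquad g(q_j)\ge\frac{\ell_j^k}{j+2},\qquad |g'|\le\frac{C\ell_j^{k-1}}{j+2}\ \text{ on }[c_j,\xi].$$
Since $2k-2\ge k$ and $\ell_{j-1}\le6\ell_j$, property p.3) holds with a constant independent of $\xi$.

*The dimension.* Suppose that the sequences of $\xi<\xi'$ have a longest common prefix $\omega$ of length $j$. The gap of $U_{\omega1}$ lies between $\xi$ and $\xi'$, so
$$f'(\xi')-f'(\xi)\ge c\,\ell_{j+1}^{\,k-1}(j+3)^{-3}.$$
Map $f'(\xi)$ to the number in $[0,1]$ whose binary expansion is the sequence of $\xi$. This map is onto, and it is Hölder with every exponent less than $1/(k-1)$. Hence $\dim f'(K)\ge1/(k-1)$.

Now normalize the profile as in Section 6. The line $\Lambda_\xi$ has the equation
$$y=y_\xi(x):=f(\xi)+f'(\xi)(x-\xi)-d_{\rm trig}\sqrt{1+f'(\xi)^2}.$$
For $|x|\le0.1$ and $\xi<\xi'$ in $K$, convexity of $f_0$ gives
$$\tfrac12\big(f'(\xi')-f'(\xi)\big)\le y_{\xi'}(x)-y_\xi(x)\le3\big(f'(\xi')-f'(\xi)\big).$$
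So the targets from Proposition 2 form a bi-Lipschitz image of $f'(K)\times[-0.1,0.1]$. Its dimension is at least $1+1/(k-1)=k/(k-1)$. Screened targets are exceptional, so part (i) gives the reverse inequality. •

### 7.3 Proof of Theorem 3

Put $\tau_j=(\pi(j+j_0))^{1/\alpha}$, where the integer $j_0$ is so large that $\tau_0\ge2$. On $[-1/\tau_0,1/\tau_0]$, define the $C^\infty$ function
$$f(x)=e^{-\tau}\big(0.01+\sin^2(\tau^\alpha)\big),\quad\tau=-1/x\quad(x<0);\qquad f(x)=0\quad(x\ge0).$$
Take $K=\{0\}$, and let $c_j$ and $q_j$ correspond to $\tau_j$ and $\tau_{j+1/2}$.

Property p.1) is clear. At the left end, $-g'(x)(0-x)=\tau_0g(x)$, which gives p.2). Property p.3) follows as in Section 7.1, because $|g'|\le C\tau^{\alpha+1}e^{-\tau}$ and increments of $\tau$ do not exceed those of $\tau^\alpha$.

Normalize this profile and build the maze of Section 6. Let $\Lambda=\Lambda_\xi$, and let $B$ be the disc of radius $0.1$ about the origin. By Section 5, almost every target is tame everywhere and is reached almost surely. Fix such a target in $B$ within distance $\delta$ of $\Lambda$.

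Let $n$ be the largest integer with $\tau_n\le\frac12|\ln\delta|$. For small $\delta$, we have $n\ge c|\ln\delta|^\alpha$. Also $g(q_j)\ge c\sqrt\delta\ge100\,\delta$ for $j\le n$. So Lemma 5 applies.

We next show that distinct pits require distinct flights. Let $G=\text{const}\cdot e^{-\tau}$ be the lower envelope of $g$, so that $g\ge G$ with equality at the crests. In the normalized abscissa, $(\ln G)'\le-2\tau_0\le-4$. Along the valve, $|(\ln X)'|\le3$. Hence $(\ln(G/X))'\le-1$.

Moreover, $c_j-q_{j-1}\ge c\,j^{-2}$ and $|g'(c_j)|\le C\tau_j^2e^{-\tau_j}$. So for every valve point $x\le q_{j-1}$, formula (13) gives
$$H(x)-H(c_j)\ge c\,j^{-2}e^{-\tau_j}-C\tau_j^4e^{-2\tau_j}-4\delta .$$
Since $\delta\le e^{-2\tau_j}$, the right side is positive for $j_1<j\le n$, where $j_1$ does not depend on $\delta$ or on the target.

For these $j$, the flight that skips $q_{j-1}$ has elevation greater than $H(c_j)$, so it lands before $c_j$. An attempt can therefore get past $q_n$ only if its first $n-j_1$ draws are all $+$. This has probability $p^{\,n-j_1}$. The target cannot be reached until some attempt gets past $q_n$.

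By Lemma 4, at most $1+Ct$ attempts begin by time $t$, where $C$ now also depends on the speed and the dilation. Thus
$$\mathbf P\{t_\ast\le t\}\le(1+Ct)\,p^{\,n-j_1}.$$
For a sufficiently small $c>0$ and all small $\delta$, this is at most $1/2$ at $t=\exp(c|\ln\delta|^\alpha)$.

Finally, the targets in $B$ within distance $\delta$ of $\Lambda$ have area at least a constant times $\delta$. For a uniformly distributed target, it follows that
$$\mathbf E\,t_\ast^\varepsilon\ge c'\delta\exp(\varepsilon c|\ln\delta|^\alpha).$$
Since $\alpha>1$, the right side tends to infinity as $\delta\to0$. •

## References

[1] A. S. Matveev, M. C. Hoy, A. V. Savkin. Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments. arXiv:1111.4767, 2011.

[2] A. S. Matveev, M. C. Hoy, A. V. Savkin. A method for reactive navigation of nonholonomic under-actuated robots in maze-like environments. *Automatica* 49 (2013), 1268–1274.

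[3] H. Abelson, A. diSessa. *Turtle Geometry*. MIT Press, 1981.

[4] V. Lumelsky, S. Tiwari. An algorithm for maze searching with azimuth input. *Proc. IEEE Int. Conf. on Robotics and Automation*, 1994.

[5] K. Taylor, S. M. LaValle. Intensity-based navigation with global guarantees. *Autonomous Robots* 36 (2014), 349–364.

[6] V. Chernov, A. Matveev. Geometric facts underlying algorithms of robot navigation for tight circumnavigation of group objects through singular inter-object gaps. arXiv:2305.12913, 2023.

[7] B. Halpern. Strange billiard tables. *Trans. Amer. Math. Soc.* 232 (1977), 297–305.

[8] F. Albrecht, I. D. Berg. Geodesics in Euclidean space with analytic obstacle. *Proc. Amer. Math. Soc.* 113 (1991), 201–207.

[9] D. Chen, L. Devroye, V. Dujmović, P. Morin. Memoryless routing in convex subdivisions: random walks are optimal. arXiv:0911.2484, 2009.

[10] H. Federer. *Geometric Measure Theory*. Springer, 1969.

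[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
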